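# On Positive and Unbiased Weights for Monte Carlo Integration

Claude

*Autonomous unpublished manuscript*

The likelihood approach to Monte Carlo integration exploits known integrals by reweighting the simulated points. Its weights are positive and, for a fixed number of constraints, asymptotically optimal, but they are biased. Sample splitting removes the bias of the competing regression estimator but permits negative weights. We show that these merits can be combined in finite samples. Suppose that the functions with known integrals, divided by the sampling density, form a bounded vector in a Hilbert space. We construct weights that are always positive and are exactly unbiased for every integrand. The variance is at most $1+\delta$ times a ridge-penalized version of the optimal control variate variance, with a penalty of order $1/(\delta n^2)$. The bound involves neither the number of constraints, which may be infinite, nor any logarithm, and the samplers may be chosen adaptively. For $n\ge1000$ independent draws and a bounded kernel with known kernel mean, we obtain unbiased probability weights that integrate each function in the reproducing kernel Hilbert space with root mean squared error $O(1/n)$. Lower bounds show that the order of the penalty cannot be improved, even by biased or nonlinear estimators, and that boundedness cannot be dropped.

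KEY WORDS: Control variate; Importance sampling; Kernel quadrature; Martingale; Unbiased estimation.

## 1. INTRODUCTION

Consider the integral $Z=\int q\,d\mu_0$, where $\mu_0$ is a baseline measure on a state space $\mathcal X$. Points $x_1,\dots,x_n$ are simulated in turn, with $x_i$ drawn from a positive density $p_i$ that may depend on the earlier points. We also have a vector-valued function $\mathbf g$ whose integral $\int\mathbf g\,d\mu_0$ is known. Kong, McCullagh, Meng, Nicolae, and Tan (2003) treat such knowledge as a linear submodel for the baseline measure, and they estimate the measure itself. This leads to estimators of the form

$$\hat Z=\frac1n\sum_{i=1}^n w_i\,\frac{q(x_i)}{p_i(x_i)},\tag{1}$$

where the weights depend on the sample but not on $q$. Three properties are desirable.

(I) The weights are positive, so that the estimate of the measure is a measure.

(II) The estimator is unbiased for every integrable $q$.

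(III) Its variance is close to that obtained with the best fixed combination of the control variates $\mathbf g$.

Ordinary importance sampling has (I) and (II). Tan (2004) showed that maximum likelihood, when the estimate exists, has (I) and asymptotically (III) for independent draws and a fixed number of constraints. It is biased in general. The regression estimator is equivalent to first order. It can be made unbiased by splitting the sample (Avramidis and Wilson 1993) or by fitting its coefficients sequentially (Kim and Henderson 2007), but its weights can be negative. The optimal weights for combining several samplers are also signed (Kondapaneni et al. 2019).

Resampling needs (I), and pseudo-marginal algorithms need (I) and (II) together (Andrieu and Roberts 2009). No general procedure turns a signed unbiased estimator into a nonnegative one (Jacob and Thiery 2015). It is therefore natural to ask how much of the efficiency of the likelihood approach survives when both properties are required exactly, the sample is finite, and the constraints are numerous.

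We show that essentially all of it survives, provided that the control variates are bounded. Let $\mathbf g$ take values in a separable Hilbert space, scaled so that $\|\mathbf g(x)\|\le p_i(x)$ for all $x$ and $i$. For any $\epsilon,\delta\in(0,1]$, we construct weights in $(1-\epsilon,1+\epsilon)$ that satisfy (II) and

$$\operatorname{var}(\hat Z)\le\frac{1+\delta}{n^2}\,\inf_b\left\{\sum_{i=1}^nE\int\frac{(q-\langle b,\mathbf g\rangle)^2}{p_i}\,d\mu_0+\frac{50}{\epsilon^2\delta}\|b\|^2\right\}\tag{2}$$

for every $n$ and every integrable $q$. Suppose that there is a single sampler whose density lies in the span of $\mathbf g$. Then the first term in braces, minimized and divided by $n^2$, is the optimal variance in Tan's Theorem 3. The second term contributes only $O(n^{-2})$.

Several lines of work are close to this result.

- Portier and Segers (2019) analyzed the regression estimator with $o(n^{1/2})$ control variates.
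- Oates, Girolami, and Chopin (2017) and Bach (2017) used infinitely many control variates and obtained rates faster than $n^{-1/2}$, with signed weights.
- Liu and Lee (2017) optimized over probability weights, at the cost of bias.
- Positive rules with fast rates can be obtained by selecting points from a larger pool (Dwivedi and Mackey 2022; Hayakawa, Oberhauser, and Lyons 2022).
- Harshaw, Sävje, Spielman, and Zhang (2024) proved a dimension-free ridge bound of the same shape as (2) for the Gram–Schmidt walk design.

The last two items concern design, whereas (2) concerns estimation from a sample that is already given. To our knowledge, no bound of this kind has been available for weights satisfying (I) and (II).

The construction and the main theorem are given in Section 2. Section 3 treats importance sampling, multiple samplers, and particle filtering. Section 4 gives lower bounds. Proofs are in the Appendix.

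## 2. SEQUENTIAL WEIGHTS

It is simplest to work with an arbitrary filtration $\mathcal F_0\subset\mathcal F_1\subset\cdots$, writing $E_k$ for expectation given $\mathcal F_k$. Let $\xi_1,\xi_2,\dots$ be adapted random vectors in a real separable Hilbert space, with $\|\xi_k\|\le1$. The conditional means $E_k\xi_{k+1}$ are taken as known. In the setting of Section 1, $\xi_k=\mathbf g(x_k)/p_k(x_k)$, and every conditional mean equals $\int\mathbf g\,d\mu_0$.

### 2.1 Construction

Fix $\epsilon,\delta\in(0,1]$, and put

$$\lambda=\frac{50}{\epsilon^2\delta},\qquad\gamma=\frac{4\delta}5,\qquad\varphi(w)=\frac{\epsilon^2}{2}\left\{\frac1{(w-1+\epsilon)^2}+\frac1{(1+\epsilon-w)^2}\right\}.$$

On $(1-\epsilon,1+\epsilon)$, the function $\varphi$ has minimum $\varphi(1)=1$ and diverges at both ends.

Suppose that the first $k$ draws have weights $w_1,\dots,w_k$ in this interval. For a positive vector $R=(R_1,\dots,R_k)$, define the operator

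$$H(R)=\Big(\lambda I+\sum_{i=1}^kR_i^{-1}\,\xi_i\otimes\xi_i\Big)^{-1}.$$

Let $R$ solve

$$R_i=\varphi(w_i)+\gamma\sqrt{\lambda\,\langle\xi_i,H(R)\xi_i\rangle},\qquad1\le i\le k.\tag{3}$$

When $\xi_{k+1}$ arrives, give it weight 1 and revise the earlier weights by

$$w_i\ \leftarrow\ w_i-R_i^{-1}\big\langle\xi_i,\,H(R)(\xi_{k+1}-E_k\xi_{k+1})\big\rangle,\qquad1\le i\le k.\tag{4}$$

The procedure starts at $k=0$. Denote by $w_{ni}$ the weight of the $i$th draw after $n$ draws.

The revision has a likelihood interpretation. The amounts $t_i$ subtracted in (4) minimize

$$\sum_iR_it_i^2+\lambda^{-1}\Big\|\xi_{k+1}-E_k\xi_{k+1}-\sum_it_i\xi_i\Big\|^2,$$

so the old points offset the error introduced by the new one. With $R_i=w_i^{-2}$ and $\lambda\to0$, this is the linearized response of the maximizer of $\sum\log w_i$ to a shift in its linear constraints. The function $\varphi$ is a two-sided version of $w^{-2}$. Because only the linear response is kept, each weight is a martingale, as in stochastic localization (Eldan 2013).

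If every $R_i$ were 1, the procedure would be sequential ridge regression. A variance bound would then follow from the identity of Zhdanov and Kalnishkan (2013), but the weights could be negative. The term $\varphi(w_i)$ keeps the weights in range. However, it drifts upward, so that the regression gradually discounts its data.

The leverage term in (3) is the main new ingredient. The leverage of a point tends to fall whenever its weight is revised, and this fall cancels the drift of $\varphi(w_i)$. Each $R_i$ is then a supermartingale. No union bound over points or directions is needed, which is why no logarithm appears.

### 2.2 Variance Bound

**Theorem 1.** Let $\xi_1,\xi_2,\dots$ be adapted with $\|\xi_k\|\le1$.

(a) Equation (3) has a unique solution at every step. For all $i\le n$, we have $|w_{ni}-1|<\epsilon$ and $E_iw_{ni}=1$.

(b) Let $y_1,y_2,\dots$ be any adapted, square-integrable real sequence. Then

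$$M_n=\sum_{i=1}^n\big(w_{ni}\,y_i-E_{i-1}y_i\big)$$

is a martingale with $M_0=0$. For $0\le k\le n$,

$$E_k(M_n-M_k)^2\le(1+\delta)\,E_k\min_b\Big\{\sum_{i=1}^n(y_i-\langle b,\xi_i\rangle)^2+\lambda\|b\|^2\Big\}.\tag{5}$$

(c) If $y_i=\langle b,\xi_i\rangle$ for all $i$ and a fixed $b$, then $M_n$ converges almost surely, and

$$\Pr\Big(\sup_n|M_n|>4j\sqrt\lambda\,\|b\|\Big)\le4^{-j},\qquad j=1,2,\dots.$$

Taking $y_i=q(x_i)/p_i(x_i)$ gives $M_n=n(\hat Z-Z)$, and hence (2). The bound (5) is somewhat stronger than (2), because $b$ is chosen after the data are seen. For an integrand $q=\langle b,\mathbf g\rangle$, part (c) shows that $\hat Z-Z=O(1/n)$ almost surely.

The procedure uses only the inner products $\langle\xi_i,\xi_j\rangle$ and $\langle\xi_i,E_k\xi_{k+1}\rangle$. Equation (3) is solved by direct iteration, much as Lewis weights are computed by Cohen and Peng (2015). Each iteration needs one $k\times k$ matrix inversion and halves the error on the logarithmic scale. If the iteration is stopped early, the weights remain in range and exactly unbiased, because the proofs of these two facts use only $R_i\ge\varphi(w_i)$. The variance bound is proved for the exact solution.

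## 3. APPLICATIONS

### 3.1 Importance Sampling

Let $x_1,\dots,x_n$ be independent draws from a distribution $P$. After dividing all functions by the sampling density, we wish to estimate $Z=E_Pf$, knowing $E_P\mathbf g$. Here the weights can also be made to sum to $n$. Dividing by their average would destroy unbiasedness, so we use an additive correction.

Let $\|\mathbf g\|\le1$ and $1000\le\Lambda\le n$. Run the procedure of Section 2.1 with

$$\xi_i=(1,\mathbf g(x_i))/\sqrt2,\qquad\epsilon^2=1/5,\qquad\delta=1000/\Lambda.$$

Put $T_k=\sum_{i\le k}(w_{ki}-1)$ and $\tau_k=T_k-T_{k-1}$. Define

$$\tilde w_i=w_{ni}-\frac{T_n-\tau_i}{n-1},\qquad\hat Z=\frac1n\sum_{i=1}^n\tilde w_if(x_i).\tag{6}$$

**Theorem 2.** Assume that $\|\mathbf g\|\le1$ and $1000\le\Lambda\le n$, and let $A=(1+1000/\Lambda)(1+7/\sqrt n)$.

(a) The weights satisfy $0<\tilde w_i<2$, $\sum_i\tilde w_i=n$, and $E(\tilde w_i\mid x_i)=1$.

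(b) For every $f\in L^2(P)$, the estimator (6) is unbiased, and

$$E(\hat Z-Z)^2\le A\,\inf_b\left\{\frac{\operatorname{var}_P(f-\langle b,\mathbf g\rangle)}n+\frac{\Lambda\|b\|^2}{n^2}\right\}.\tag{7}$$

(c) Fix $P$, $\mathbf g$, and $f\in L^2(P)$. Let $r$ be the residual of $f$ after projection on the closed span of the constants and the functions $\langle b,\mathbf g\rangle$. If $\Lambda\to\infty$ and $\Lambda/n\to0$, then

$$nE\Big\{\hat Z-Z-\frac1n\sum_{i=1}^nr(x_i)\Big\}^2\to0.$$

For finitely many bounded control variates, part (c) says that (6) agrees with the likelihood and regression estimators to first order. It also applies to any countable family of bounded control variates, because such a family can be rescaled to have $\|\mathbf g\|\le1$. No truncation of the family or condition on its covariance is required.

Part (b) covers families that change with $n$. Take $l$ orthonormal control variates with mean 0 and $\sum_jg_j^2\le L=o(n)$. Applying (7) to $\mathbf g/\sqrt L$ with $\Lambda=\sqrt{n/L}$ gives

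$$n\operatorname{var}(\hat Z)\le\operatorname{var}_P(r)+O\big(\sqrt{L/n}\big)\operatorname{var}_P(f).$$

The theory of Portier and Segers (2019) for the regression estimator assumes $lL=o(n)$. Their remainder, unlike ours, is relative to $\operatorname{var}_P(r)$.

Finally, let $K$ be a measurable kernel with $K(x,x)\le1$ and a separable reproducing kernel Hilbert space $\mathcal H_K$. Suppose that $\int K(x,y)\,dP(y)$ is known. Taking $\mathbf g(x)=K(x,\cdot)$ and $\Lambda=1000$ gives, for $n\ge1000$,

$$\{E(\hat Z-Z)^2\}^{1/2}\le\frac{50\,\|f\|_K}{n}\qquad\text{for every }f\in\mathcal H_K.\tag{8}$$

This holds on any state space and without any assumption on the eigenvalues of $K$.

### 3.2 Multiple Samplers

Let $q_1,\dots,q_m$ be probability densities, and let $n_1,\dots,n_m$ be positive integers with sum $n$. Assume that $q_*=n^{-1}\sum_jn_jq_j$ is positive. Given $n_j$ draws $x_{ji}$ from each $q_j$, the multiple importance sampling estimators of Veach and Guibas (1995) are

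$$\tilde Z=\sum_{j=1}^m\frac1{n_j}\sum_{i=1}^{n_j}\omega_j(x_{ji})\frac{q(x_{ji})}{q_j(x_{ji})},\tag{9}$$

where $\sum_j\omega_j\equiv1$ and $\omega_j$ vanishes wherever $q_j$ does. Define

$$V(\beta)=\int\frac{(q-\sum_j\beta_jq_j)^2}{\sum_jn_jq_j}\,d\mu_0.$$

Tan (2004, thms. 5 and 6) proved that no estimator (9) has variance below $\min_\beta V(\beta)$. He also proved that, for fixed $m$, this value is attained asymptotically by the likelihood estimator and by the regression estimator of Owen and Zhou (2000).

We instead draw $n$ independent points from $q_*$, so that $n_j$ is the expected number of draws from $q_j$. We apply (6) with $f=q/q_*$ and $g_j=n_jq_j/(nq_*)$.

**Theorem 3.** Assume that $\int q^2/q_*\,d\mu_0<\infty$, and let $\Lambda$ and $A$ be as in Theorem 2. For any $m$ and any densities, the resulting estimator has positive weights, is unbiased, and satisfies

$$\operatorname{var}(\hat Z)\le A\,\inf_\beta\Big\{V(\beta)+\Lambda\sum_{j=1}^m\frac{\beta_j^2}{n_j^2}\Big\}.$$

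If $q\ge0$, then for every estimator (9) with nonnegative $\omega_j$,

$$\operatorname{var}(\hat Z)\le A\Big\{\operatorname{var}(\tilde Z)+\frac{\Lambda Z^2}{\min_jn_j^2}\Big\}.$$

For comparison, the classical guarantee for the balance heuristic has factor 1 and additive term $(1/\min_jn_j-1/n)Z^2$ (Veach and Guibas 1995). That term is of the same order as the variances being compared. The additive term in Theorem 3 is of smaller order, uniformly in $m$.

### 3.3 Particle Filtering

Weights that are positive and unbiased can be used inside a sequential algorithm. Let $X_1,\dots,X_N$ be a Markov chain with transition kernels $\Pi_t$, where $\Pi_1(x,\cdot)$ is the initial distribution $P_1$ for all $x$. For bounded positive functions $G_t$, consider the likelihood

$$Z=E\prod_{t=1}^NG_t(X_t).$$

Let $K$ be a kernel as in (8), and suppose that the integrals $\int K(x',y)\,\Pi_t(x,dy)$ are known.

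At time $t$, draw $n$ independent particles from $P_t$. Let $\hat P_t$ give them the masses $\tilde w_i/n$ used in (8). Then put

$$z_t=\int G_t\,d\hat P_t,\qquad P_{t+1}=z_t^{-1}\int G_t(x)\,\Pi_{t+1}(x,\cdot)\,d\hat P_t(x).$$

**Theorem 4.** Let $n\ge1000$ and $\psi_t(x)=E\{\prod_{s\ge t}G_s(X_s)\mid X_t=x\}$. The estimator $\hat Z=z_1\cdots z_N$ is positive and unbiased. If $\psi_t\in\mathcal H_K$ and $\|\psi_t\|_K\le\kappa\inf_x\int\psi_t(y)\,\Pi_t(x,dy)$ for every $t$, then

$$\operatorname{var}(\hat Z/Z)\le\exp(2500\,\kappa^2N/n^2)-1.$$

When $\kappa$ does not grow with $N$, a number of particles of order $\sqrt N$ keeps the relative variance bounded. The corresponding bound for the standard filter requires order $N$ (Cérou, Del Moral, and Guyader 2011). The saving is in draws and evaluations of $G_t$; computing the weights is an additional cost.

## 4. LOWER BOUNDS

The rate in (8) cannot be improved uniformly in $P$. Let $f$ be the indicator of a set of probability $1/n$, and let $K(x,y)=f(x)f(y)$, so that $\|f\|_K=1$. For $n\ge2$, the sample misses the set with probability at least $1/4$. Every weighted sum then has error $1/n$.

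The next theorem concerns the factor $A$ in (7) and the assumption that $\mathbf g$ is bounded. An estimator here is any function of $n$ independent draws from $P$.

**Theorem 5.** (a) Let $1\le\Lambda\le n/4$. There exist a state space and functions $f$ and $\mathbf g$, with $\|\mathbf g\|\le1$, having the following property. If an estimator satisfies (7) with some constant $A$ for all $P$ such that $E_P\mathbf g=0$ and $E_Pf^2<\infty$, then

$$A\ge1+\frac1{33\Lambda}.$$

(b) Let $g$ be a real function that is unbounded above, and let $f$ be bounded and nonnegative. Suppose that $\tilde Z\ge0$ is unbiased for $E_Pf$ under every finitely supported $P$ with $E_Pg=0$. Then, for every such $P$ with $\operatorname{cov}_P(f,g)\ge0$,

$$\operatorname{var}(\tilde Z)\ge\operatorname{var}_P(f)/n.$$

For $1000\le\Lambda\le\sqrt n$, Theorem 2 has $A-1=O(1/\Lambda)$. Part (a) shows that this order is optimal even when positivity, unbiasedness, and linearity are all abandoned. In this range, the three requirements affect only the numerical constant in $A-1$.

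In part (b), an unbounded control variate gives no variance reduction at all, however close to 1 its correlation with the integrand may be. The mechanism goes back to Bahadur and Savage (1956): a vanishing amount of distant mass can restore the constraint. The same mechanism produces Tan's (2004) example in which no measure maximizes the constrained likelihood.

## 5. SUMMARY

When the control variates form a bounded vector in a Hilbert space, the baseline measure can be estimated by a positive measure that is exactly unbiased. Its variance is within a factor $1+\delta$ of the ridge-penalized optimum. The guarantee holds at every sample size, for any number of constraints, and under adaptive sampling.

Several limitations remain. The constants have not been optimized, and the computation is much heavier than a single regression. The known integrals are reproduced with error of order $1/n$ rather than exactly, so the bounds do not capture faster rates for very smooth integrands. Theorem 3 is measured against the best stratified estimator, but our own draws come from the mixture. We have not proved the corresponding result when the number of draws from each sampler is fixed.

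## APPENDIX: PROOFS

### Proof of Theorem 1

*Step 1: Equation (3).* Let $\Gamma(R)$ denote the right side of (3). Suppose that $R\le cR^*$ componentwise, with $c\ge1$. Then $H(R)\le cH(R^*)$ in the order on positive operators, and hence $\Gamma(R)\le\sqrt c\,\Gamma(R^*)$. Thus $\Gamma$ is a contraction with ratio $1/2$ for the complete metric $\max_i|\log(R_i/R_i^*)|$ on $(0,\infty)^k$. It has a unique fixed point, which is $\mathcal F_k$-measurable because it is a limit of iterates.

Fix $k$, and mark quantities at time $k+1$ by a prime. Write $H=H(R)$ and $\xi=\xi_{k+1}$. For $i\le k$, put

$$h_i=\langle\xi_i,H\xi_i\rangle,\quad\rho_i=\gamma\sqrt{\lambda h_i},\quad\varphi_i=\varphi(w_i),\quad a_i=\langle\xi_i,H\xi\rangle,\quad\tilde a_i=a_i-E_ka_i.$$

In particular, $\varphi_i'$ means $\varphi(w_i')$. We have $R_i=\varphi_i+\rho_i\ge1$ and $w_i'=w_i-\tilde a_i/R_i$. Because $\|H\|\le1/\lambda$, we also have $\rho_i\le\gamma$ and $|\tilde a_i|\le2/\lambda$.

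*Step 2: The weights stay in range.* Let $s$ be the distance from $w_i$ to either endpoint of the interval. The revision changes $s$ to $s(1+t)$, where $t=\pm\tilde a_i/(R_is)$. Since $\epsilon^2/(2s^2)\le\varphi_i\le R_i$,

$$t^2\le\frac{2\tilde a_i^2}{\epsilon^2R_i}\le\frac8{\epsilon^2\lambda^2}<(.06)^2.\tag{A.1}$$

So $w_i'$ lies in the open interval. Also $E_kw_i'=w_i$, and each weight starts at 1. This proves (a).

Put $\Delta_i=R_i'-R_i$. From $0<R_i'\le\varphi_i/(.94)^2+.8\le2R_i$, we obtain

$$|\Delta_i|\le R_i.\tag{A.2}$$

Every $R_i$ is therefore a bounded random variable at each fixed time, and all the expectations below exist.

For $|t|\le.06$,

$$(1+t)^{-2}-1\le-2t+\tfrac72t^2,\qquad\{(1+t)^{-2}-1\}^2\le6t^2.$$

Apply these inequalities to the two terms of $\varphi$. Using (A.1), $E_kt=0$, and $\varphi_i\le R_i$, we get

$$E_k(\varphi_i'-\varphi_i)\le\frac{7E_k\tilde a_i^2}{\epsilon^2},\qquad(\varphi_i'-\varphi_i)^2\le\frac{12R_i\tilde a_i^2}{\epsilon^2}.$$

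Since $E_k\tilde a_i^2\le E_ka_i^2$, it follows that

$$E_k\Big\{\varphi_i'-\varphi_i+\frac{(\varphi_i'-\varphi_i)^2}{4R_i}\Big\}\le\frac{10}{\epsilon^2}E_ka_i^2.\tag{A.3}$$

*Step 3: A pathwise inequality.* For real numbers $y_1,\dots,y_k$, define

$$Q_k=\min_b\Big\{\sum_{i\le k}\frac{(y_i-\langle b,\xi_i\rangle)^2}{R_i}+\lambda\|b\|^2\Big\}.$$

The minimizer is $\hat b=H\sum_iR_i^{-1}y_i\xi_i$. Put $\alpha_i=(y_i-\langle\hat b,\xi_i\rangle)/R_i$, so that $\lambda\hat b=\sum_i\alpha_i\xi_i$. Let $\mathbf C$ be the $k\times k$ matrix with entries $R_i1\{i=j\}+\langle\xi_i,\xi_j\rangle/\lambda$. Then $\mathbf C\alpha=y$, and

$$Q_k=\alpha^\top y=\max_{z\in\mathbb R^k}\{2z^\top y-z^\top\mathbf Cz\}.\tag{A.4}$$

In the special case $y_j=\langle\xi_j,\zeta\rangle/\lambda$, we have $\hat b=\zeta/\lambda-H\zeta$. Consequently,

$$\alpha_j=\frac{\langle\xi_j,H\zeta\rangle}{R_j},\qquad Q_k=\frac{\|\zeta\|^2}\lambda-\langle\zeta,H\zeta\rangle,\qquad\sum_jR_j\alpha_j^2\le\langle\zeta,H\zeta\rangle.\tag{A.5}$$

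The last relation uses $\sum_jR_j^{-1}\xi_j\otimes\xi_j\le H^{-1}$.

Now take arbitrary $y_1,\dots,y_{k+1}$, and put

$$e=y_{k+1}-\langle\hat b,\xi\rangle,\qquad D_i=\Delta_i+\frac{\Delta_i^2}{8R_i}.$$

We claim that

$$Q_{k+1}\ge Q_k+\frac{e^2}{1+\delta}-\sum_{i\le k}\alpha_i^2D_i.\tag{A.6}$$

Let $u_i=a_i/R_i$ and $v=(-u_1,\dots,-u_k,1)^\top$, so that $v^\top y=e$. Let $\tilde{\mathbf C}$ be the matrix of order $k+1$ formed like $\mathbf C$ from the old values $R_1,\dots,R_k$ and the new value $R_{k+1}'$. By (A.5) with $\zeta=\xi$,

$$\tilde{\mathbf C}v=\big(0,\dots,0,\ R_{k+1}'+\langle\xi,H\xi\rangle\big)^\top,\qquad\sum_iR_iu_i^2\le\langle\xi,H\xi\rangle\le1/\lambda.$$

Moreover, $R_{k+1}'\le1+\gamma$ and $\mathbf C'=\tilde{\mathbf C}+\operatorname{diag}(\Delta_1,\dots,\Delta_k,0)$. Substitute $z=(\alpha^\top,0)^\top+\theta v$ in (A.4) at time $k+1$. For every real $\theta$, this gives

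$$Q_{k+1}\ge Q_k+2\theta e-\theta^2(1+\gamma+1/\lambda)-\sum_i\Delta_i(\alpha_i-\theta u_i)^2.$$

We have $|2\theta\Delta_i\alpha_iu_i|\le\alpha_i^2\Delta_i^2/(8R_i)+8\theta^2R_iu_i^2$. Together with (A.2), this yields

$$\Delta_i(\alpha_i-\theta u_i)^2\le\alpha_i^2D_i+9\theta^2R_iu_i^2.$$

The total coefficient of $-\theta^2$ is thus at most $1+\gamma+10/\lambda\le1+\delta$. Choosing $\theta=e/(1+\delta)$ proves (A.6).

*Step 4: $E_kD_i\le0$ for all $i\le k$.* If $\xi_i=0$, then $R_i'=R_i=1$ and $D_i=0$. Suppose that $\xi_i\ne0$, so that $0<\rho_i\le\gamma<1$.

Apply (A.6) to $y_j=\langle\xi_j,\xi_i\rangle/\lambda$ for $j\le k+1$. Then $e=a_i$, and (A.5) at times $k$ and $k+1$ gives

$$h_i'-h_i\le-\frac{a_i^2}{1+\delta}+\sum_{j\le k}c_{ij}^2D_j,\qquad\sum_{j\le k}R_jc_{ij}^2\le h_i,\tag{A.7}$$

where $c_{ij}=\langle\xi_j,H\xi_i\rangle/R_j$ is $\mathcal F_k$-measurable. Next,

$$\rho_i'-\rho_i+\frac{(\rho_i'-\rho_i)^2}{4R_i}\le\rho_i'-\rho_i+\frac{(\rho_i'-\rho_i)^2}{2\rho_i}=\frac{\gamma^2\lambda}{2\rho_i}(h_i'-h_i).\tag{A.8}$$

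Because $\Delta_i^2\le2(\varphi_i'-\varphi_i)^2+2(\rho_i'-\rho_i)^2$, inequalities (A.3), (A.7), and (A.8) imply

$$E_kD_i\le\Big\{\frac{10}{\epsilon^2}-\frac{\gamma^2\lambda}{2\rho_i(1+\delta)}\Big\}E_ka_i^2+\frac{\gamma^2\lambda}{2\rho_i}\sum_jc_{ij}^2\,E_kD_j.$$

The expression in braces is nonpositive, since $\rho_i\le\gamma$, $1+\delta\le2$, and $\gamma\lambda=40/\epsilon^2$.

Let $\eta=\max_jE_kD_j/R_j$. On the event $\eta>0$, an index $i$ attaining the maximum has $\xi_i\neq0$ and satisfies

$$\eta R_i\le\frac{\gamma^2\lambda}{2\rho_i}\,\eta h_i=\frac{\eta\rho_i}2<\eta R_i.$$

This is impossible, so $\eta\le0$ almost surely.

*Step 5: Parts (b) and (c).* Let $(y_i)$ be adapted. Then $\alpha$ and $\hat b$ are $\mathcal F_k$-measurable, and (4) gives

$$M_{k+1}-M_k=y_{k+1}-E_ky_{k+1}-\langle\hat b,\xi-E_k\xi\rangle=e-E_ke.$$

So $M$ is a martingale. By (A.6) and Step 4,

$$E_k(M_{k+1}-M_k)^2\le E_ke^2\le(1+\delta)(E_kQ_{k+1}-Q_k).$$

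Summing over time and using $Q_k\ge0$, we get $E_k(M_n-M_k)^2\le(1+\delta)E_kQ_n$. Since every $R_i\ge1$, the quantity $Q_n$ is at most the minimum in (5). This proves (b).

In (c), the right side of (5) is at most $2\lambda\|b\|^2$ for all $k$ and $n$. Thus $M$ is bounded in $L^2$ and converges almost surely. Its increments are $\langle\lambda Hb,\xi-E_k\xi\rangle$, which are at most $2\|b\|$ in absolute value.

By Kolmogorov's maximal inequality, after any stopping time the conditional probability that $M$ ever moves by more than $2\sqrt{2\lambda}\|b\|$ is at most $1/4$. When such a move is first completed, its size is at most $(2\sqrt{2\lambda}+2)\|b\|\le4\sqrt\lambda\|b\|$. The event in (c) therefore requires $j$ successive moves, and it has probability at most $4^{-j}$.

### Proof of Theorem 2

(a) Here $\lambda=\Lambda/4\ge250$. Each revision changes a weight by at most $2/\lambda$, so $|\tau_i|\le(n-1)/125$. Since $w_{nn}=1$, we have $|T_n|\le(n-1)\epsilon$. Hence $|\tilde w_i-1|\le2/\sqrt5+1/125<1$. The identity $\sum_i(T_n-\tau_i)=(n-1)T_n$ gives $\sum_i\tilde w_i=n$.

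The sequence $T_k$ is the martingale of Theorem 1(b) for $y_i\equiv1$. For $k>i$, we have $E_i\tau_k=0$. For $k<i$, the variable $\tau_k$ has mean 0 and is independent of $x_i$. Therefore $E(T_n-\tau_i\mid x_i)=0$, and $E(\tilde w_i\mid x_i)=1$.

(b) Unbiasedness follows from (a). Because the weights sum to $n$, we may assume that $Z=0$. Fix $b$, and put

$$\sigma^2=E_Pf^2,\qquad\sigma_b^2=\operatorname{var}_P(f-\langle b,\mathbf g\rangle),\qquad W=n\sigma_b^2+\Lambda\|b\|^2.$$

Apply (5) to $y_i=f(x_i)$ with the coefficient vector $\sqrt2(-\langle b,E_P\mathbf g\rangle,b)$, whose squared norm is at most $4\|b\|^2$. This gives $EM_n^2\le(1+\delta)W$. Applying (5) to $y_i\equiv1$ with coefficient vector $(\sqrt2,0)$ gives

$$E_k\sum_{j=k+1}^n\tau_j^2\le v,\qquad\text{where }v=(1+\delta)\Lambda/2.\tag{A.9}$$

Let $F_k=\sum_{i\le k}f(x_i)$. Then $n\hat Z=M_n-B/(n-1)$, where

$$B=\sum_{i\ne k}f(x_i)\tau_k=\sum_kf(x_k)T_{k-1}+\sum_k\tau_kF_{k-1}.$$

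Both sums on the right are martingales. The first has second moment at most $(n-1)\sigma^2v$. For the second, put $S_k=\max_{j\le k}F_j^2$. By (A.9) and Doob's inequality,

$$E\sum_k\tau_k^2F_{k-1}^2\le E\sum_{j=1}^{n-1}(S_j-S_{j-1})\sum_{k>j}\tau_k^2\le vES_{n-1}\le4(n-1)\sigma^2v.$$

Thus $EB^2\le9(n-1)\sigma^2v$.

Now $\sigma^2\le(\sigma_b+\|b\|)^2\le W(1/n+1/\Lambda)\le2W/\Lambda$, so $\sigma^2v\le(1+\delta)W$. Minkowski's inequality yields

$$E(n\hat Z)^2\le(1+\delta)W\big(1+3/\sqrt{n-1}\big)^2.$$

For $n\ge1000$, the last factor is at most $1+7/\sqrt n$. This proves (7). When $\Lambda=1000$, we have $A\Lambda\le2500$, which gives (8).

(c) Letting $n\to\infty$ and then optimizing over $b$, we get $\limsup EM_n^2/n\le E_Pr^2$. Each increment of $M$ is $f(x_k)$ minus a predictable linear functional of $\mathbf g(x_k)-E_P\mathbf g$. Its conditional covariance with $r(x_k)$ is therefore $E_Pr^2$. It follows that

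$$E\Big\{M_n-\sum_ir(x_i)\Big\}^2=EM_n^2-nE_Pr^2=o(n).$$

Finally, $EB^2/(n-1)^2\le9\sigma^2v/(n-1)\to0$.

### Proof of Theorem 3

The functions $g_j$ are nonnegative and sum to 1, so $\|\mathbf g\|\le1$. Their means $n_j/n$ are known. For $b_j=n\beta_j/n_j$, we have

$$f-\langle b,\mathbf g\rangle=\frac{q-\sum_j\beta_jq_j}{q_*},$$

whose second moment is $nV(\beta)$. The first bound now follows from (7).

For the second, put $\beta_j=\int\omega_jq\,d\mu_0$. As in Tan's proof of his Theorem 6(b), the Cauchy–Schwarz inequality gives

$$\operatorname{var}(\tilde Z)=\int\sum_{j:\,q_j>0}\frac{(\omega_jq-\beta_jq_j)^2}{n_jq_j}\,d\mu_0\ge V(\beta).$$

These $\beta_j$ are nonnegative with sum $Z$, so $\sum_j\beta_j^2\le Z^2$.

### Proof of Theorem 4

Positivity follows from Theorem 2(a). Put $U_0=Z$ and $U_t=z_1\cdots z_{t-1}\int\psi_t\,d\hat P_t$, so that $U_N=\hat Z$. The recursion $\psi_{t-1}(x)=G_{t-1}(x)\int\psi_t(y)\,\Pi_t(x,dy)$ and the definition of $P_t$ give

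$$U_{t-1}=z_1\cdots z_{t-1}\int\psi_t\,dP_t.$$

Applying Theorem 2 conditionally on the past shows that $U_t$ is a martingale. Under the additional assumption, $\|\psi_t\|_K\le\kappa\int\psi_t\,dP_t$. Then (8) gives $EU_t^2\le(1+2500\kappa^2/n^2)\,EU_{t-1}^2$, and the result follows by iteration.

### Proof of Theorem 5

(a) Let $l=\lfloor n/(4\Lambda)\rfloor$ and $\nu=n/l$, so that $4\Lambda\le\nu\le8\Lambda$. Take

$$x=(j,s,z)\in\{1,\dots,l\}\times\{-1,1\}\times\mathbb R,\qquad f(x)=z,\qquad\mathbf g(x)=s\,\mathbf e_j,$$

where $\mathbf e_j$ is the $j$th unit vector. Let $(j,s)$ be uniform, and let $z$ be conditionally normal with mean $\theta+\beta_js$ and variance 1. Then $E_P\mathbf g=0$ and $Z=\theta$.

Give $\theta,\beta_1,\dots,\beta_l$ independent centered normal priors, with variance $\omega$ for $\theta$ and $1/\nu$ for each $\beta_j$. Choosing $b=\beta$ shows that the prior mean of the right side of (7) is at most

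$$\frac An\Big(1+\frac\Lambda{\nu^2}\Big)\le\frac An\Big(1+\frac1{4\nu}\Big).$$

Let $N_j$ be the number of draws with first coordinate $j$, and let $Y_j$ be the sum of their signs. Condition on $\theta$ and on all pairs $(j_i,s_i)$. The vector $(z_i)$ is then normal with mean $\theta\mathbf 1$ and a block diagonal covariance matrix. Each block has the form $I+\mathbf s\mathbf s^\top/\nu$, where $\mathbf s$ is the vector of signs in that block. The posterior variance of $\theta$ is therefore $1/(J+1/\omega)$, where

$$J=n-\sum_j\frac{Y_j^2}{\nu+N_j}.$$

Let $N^*$ be binomial with parameters $n-1$ and $1/l$. Since $E(Y_j^2\mid N_j)=N_j$, Jensen's inequality gives

$$E\frac{Y_j^2}{\nu+N_j}=E\frac{N_j}{\nu+N_j}=\nu\,E\frac1{\nu+1+N^*}\ge\frac\nu{2\nu+1}.$$

Hence $EJ\le2\nu n/(2\nu+1)$. The Bayes risk is at least $1/(EJ+1/\omega)$. Letting $\omega\to\infty$, we conclude that

$$A\ge\frac{1+1/(2\nu)}{1+1/(4\nu)}=1+\frac1{4\nu+1}\ge1+\frac1{33\Lambda}.$$

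(b) Let $P'$ be finitely supported with $E_{P'}g\le0$. For a point $x$ with $g(x)>0$, put $\pi=-E_{P'}g/\{g(x)-E_{P'}g\}$. Mix $P'$ with the point mass at $x$, in proportions $1-\pi$ and $\pi$. The mixture satisfies the constraint, so unbiasedness and nonnegativity imply

$$(1-\pi)^nE_{P'}\tilde Z\le(1-\pi)E_{P'}f+\pi f(x).$$

Letting $g(x)\to\infty$ gives $E_{P'}\tilde Z\le E_{P'}f$.

Now take $P$ as in the statement, and let $dP_t=\{1-t(f-E_Pf)\}\,dP$ for small $t\ge0$. Then $E_{P_t}g=-t\operatorname{cov}_P(f,g)\le0$. Therefore

$$E_{P_t}\tilde Z\le E_Pf-t\operatorname{var}_P(f),$$

with equality at $t=0$. Differentiating at 0 from the right gives $\operatorname{cov}\{\tilde Z,\sum_if(x_i)\}\ge\operatorname{var}_P(f)$. The Cauchy–Schwarz inequality completes the proof.
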